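\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Cost Bound for\\ Memory-Efficient Backpropagation Through Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gruslys, Munos, Danihelka, Lanctot and Graves that backpropagation over $t$ time steps with $m$ memory slots needs at most $m\,t^{1+1/m}$ forward operations. The proof is one induction on $t$, and its step is the sum of three elementary inequalities. It uses no calculus, binomial coefficients, auxiliary lemma or numerical check. It gives the original constant for all $t,m\ge1$, and shows that a policy defined by a closed formula meets the bound.
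\end{abstract}

\section{Introduction}

Backpropagation through time (BPTT) needs the states of a recurrent network in the reverse of the order in which they are computed. When they do not all fit in memory, a few are stored and the rest are recomputed. \citet{gruslys} choose the stored states by dynamic programming. Their main analytical result (Proposition~1 of their paper) bounds the resulting cost by $m\,t^{1+1/m}$, for every sequence length $t$ and memory capacity $m$.

The order of growth is easy to explain if a state may be stored at a fractional position. The difficulty is to use integer positions without losing the constant. The original proof does so by a second-order analysis of a continuous minimization problem.

Our contribution is the observation that the rounding error pays for itself. Rounding down the length of the final segment lengthens the forward run that precedes it, but it also makes the segment cheaper, and the saving covers the excess. The complete proof is in Appendix~\ref{app-general} and can be read on its own.

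\section{Background and related work}

We first fix the cost model and then review earlier analyses of it.

\begin{definition}
A {\bf memory slot} holds one hidden state, that is, the data which the network passes from one time step to the next. The initial state of the sequence occupies one slot.
\end{definition}

\begin{definition}
The {\bf cost} of a policy is the number of forward operations it executes, including those of the first pass.
\end{definition}

\subsection{Backpropagation with hidden state memorization}

The algorithm BPTT-HSM of \citet{gruslys} runs forward for $y$ steps and stores the state it reaches. It processes the last $t-y$ steps recursively with $m-1$ slots, frees the stored state, and processes the first $y$ steps with $m$ slots. Choosing the best $y$ gives the cost
\begin{equation}\label{eq-dp}
C(t,m)=\min_{1\le y<t}\big[\,y+C(t-y,m-1)+C(y,m)\,\big]\qquad(t>m\ge2).
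\end{equation}
With one slot every state is recomputed from the start, and with $m\ge t$ slots every state is stored. The boundary values are therefore\footnote{These are the values in the main text and pseudocode of \citet{gruslys}. Their appendix once misprints the first as $\frac12t(t+2)$.}
\begin{equation}\label{eq-boundary}
C(t,1)=\tfrac12t(t+1),\qquad C(t,m)=2t-1\quad(m\ge t).
\end{equation}

\subsection{Trading memory for recomputation}

The same trade-off was studied earlier in automatic differentiation; see \citet{siskind} for the connection. \citet{griewank} introduced binomial checkpointing, which reverses $\binom{m+a}{m}$ steps with $m$ slots and at most $a$ repeated evaluations of each step. Its optimality and exact cost are treated by \citet{grimm} and \citet{revolve}. For neural networks, \citet{chen} proposed recursive subdivision into equal parts.

A closely related problem is to traverse a singly linked list backwards with $m$ pointers. \citet{benamram} do this in time $O(m\,t^{1/m})$ per step. \citet[Section~2.1]{matias} illustrate that rate by placing a pointer at $t-t^{1/2}$ or at $t-t^{2/3}$, leaving rounding aside. The proof of \citet{gruslys} uses a nearby position, the real solution of $t-y=y^{1-1/m}$. Thus the idea of splitting near $t-t^{1-1/m}$ is not ours, and neither is the idea of inducting along \eqref{eq-dp}. What we have not found in earlier work is the cancellation of the rounding error.

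\section{An explicit memorization policy}

We begin with a simple case as motivation. Put $x=t^{1/m}$, so that the desired bound is $mtx$, and suppose that $k=t/x=x^{m-1}$ happens to be an integer. Take $y=t-k$ in \eqref{eq-dp}. The forward run costs at most $t=kx$. If the bound holds for shorter sequences, the last $k$ steps cost at most $(m-1)kx$ and the first $t-k$ steps cost at most $m(t-k)x$. These three allowances add up to exactly $mtx$.

\subsection{Rounding the position of the stored state}

In general we round down, and store the state at
\begin{equation}\label{eq-policy}
y=t-k,\qquad k=\big\lfloor t^{1-1/m}\big\rfloor .
\end{equation}
The forward run can now exceed its allowance $kx$, as it does for $t=8$ and $m=2$. However, in the bound for the last $k$ steps, $x$ is now replaced by $z=k^{1/(m-1)}\le x$. We will see that the forward run overspends by at most $x-z$, while the last $k$ steps save at least $x-z$.

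\subsection{Analytical upper bound}

It follows that $C(t,m)\le m\,t^{1+1/m}$ for all $t,m\ge1$. This is Proposition~\ref{prop-main}, proved in Appendix~\ref{app-general}. For completeness, Appendix~\ref{app-short} derives the separate bound of \citet{gruslys} for short sequences by Griewank's argument, and Appendix~\ref{app-variants} covers their algorithms that store internal states. Proposition~\ref{prop-main} depends on neither.

\section{Discussion}

\subsection{Optimality}

The proof uses only the position \eqref{eq-policy}. It therefore also bounds the cost of the policy that follows \eqref{eq-policy} until it reaches a boundary case, and this policy needs no precomputed table. We do not claim that it is optimal. Optimal positions are given by \citet{revolve}.

\subsection{Comparison with earlier proofs}

\citet{gruslys} use nested inductions on $m$ and $t$. They extend the inductive bound to a convex function of a real position, bound its second derivative, and apply Taylor's theorem at its minimizer, which costs an additive error of $2$. They recover this error by a second convexity estimate at an implicitly defined point, and check the remaining small cases numerically. Here all of these steps are replaced by the cancellation of $x-z$.

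The shortest other route we know goes through binomial checkpointing. One first proves by induction a statement with an additional parameter $a$, namely Proposition~\ref{prop-short} below. One then inverts its binomial condition, for instance by taking $a=\lfloor m\,t^{1/m}\rfloor-1$ and showing that $\binom{m+a}{m}\ge(1+a/m)^m\ge t$. That route gives more information about the optimum, but it needs both stages. Our induction is on the stated inequality itself, so it has no additional parameter and nothing to invert.

\section{Conclusion}

The bound $m\,t^{1+1/m}$ follows directly from the recurrence once the state is stored $\lfloor t^{1-1/m}\rfloor$ steps before the end. Beyond arithmetic, the proof uses only the monotonicity of roots and the definition of the floor.

\appendix

\section{Upper bounds on the computational cost}

\subsection{General upper bound}\label{app-general}

Let $C$ be defined by the recurrence \eqref{eq-dp} and the boundary values \eqref{eq-boundary}.

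\begin{proposition}\label{prop-main}
For all integers $t,m\ge1$, the cost satisfies $C(t,m)\le m\,t^{1+1/m}$.
\end{proposition}

\begin{proof}
We use strong induction on $t$, for all $m$ at once. If $m=1$ or $m\ge t$, then \eqref{eq-boundary} gives $C(t,m)\le t^2\le m\,t^{1+1/m}$. Otherwise $t>m\ge2$, and we put
\[
x=t^{1/m},\qquad k=\lfloor t/x\rfloor,\qquad z=k^{1/(m-1)} .
\]
Since $1<x\le t$, we have $1\le k<t$, and so $z\le k$. Since $k\le t/x=x^{m-1}$, we also have $z\le x$. Hence
\begin{align*}
t-k&\le kx+(x-z)
  &&\text{as $t<(k+1)x$ and $z\le k$,}\\
C(k,m-1)\le(m-1)kz&\le(m-1)kx-(x-z)
  &&\text{by induction and $(m-1)k\ge1$,}\\
C(t-k,m)&\le m(t-k)x
  &&\text{by induction and $(t-k)^{1/m}\le x$.}
\end{align*}
By \eqref{eq-dp} with $y=t-k$, the three leftmost terms add up to at least $C(t,m)$. The three rightmost terms add up to $mtx=m\,t^{1+1/m}$.
\end{proof}

\subsection{Upper bound for short sequences}\label{app-short}

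\citet{gruslys} also show that $C(t,m)\le(a+1)t$ when $t\le m^a/a!$. Since $m^a/a!\le\binom{m+a}{m}$, this is contained in the following statement. Both the statement and its argument go back to \citet{griewank}.

\begin{proposition}\label{prop-short}
If $a\ge0$ is an integer and $t\le\binom{m+a}{m}$, then $C(t,m)\le(a+1)t$.
\end{proposition}

\begin{proof}
We use strong induction on $t$, for all $m$ and $a$. As $C(1,m)=1$, we may assume $t\ge2$, which forces $a\ge1$. If $m\ge t$, then $C(t,m)<2t\le(a+1)t$. If $m=1$, then $t\le a+1$ and $C(t,1)\le t^2\le(a+1)t$. Otherwise Pascal's rule lets us write $t=y+k$ with integers $1\le y\le\binom{m+a-1}{m}$ and $1\le k\le\binom{m-1+a}{m-1}$. Then \eqref{eq-dp} and the induction hypothesis give $C(t,m)\le y+(a+1)k+ay=(a+1)t$.
\end{proof}

\subsection{Upper bounds for BPTT-ISM and BPTT-MSM}\label{app-variants}

The variant BPTT-ISM stores whole internal states, one per slot. Its cost satisfies $C'(t,1)=\frac12t(t+1)$, $C'(t,m)=t$ for $0\le t\le m$, and otherwise
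\[
C'(t,m)=\min_{1\le y\le t}\big[\,y+C'(t-y,m-1)+C'(y-1,m)\,\big].
\]
The proof of Proposition~\ref{prop-main} applies to $C'$ with one change: the third inequality becomes $C'(t-k-1,m)\le m(t-k)x$, which holds for the same reason. Thus $C'(t,m)\le m\,t^{1+1/m}$.

The mixed variant BPTT-MSM minimizes over a class of policies that includes those of BPTT-HSM, so its cost is also at most $m\,t^{1+1/m}$.

\end{document}
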